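# Near-Optimal Cost-Effective Exploration for Percentile Optimization in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

Before committing to a policy for a Markov decision process with uncertain rewards, a decision maker can often pay to observe some of those rewards. Delage and Mannor posed this problem for the percentile criterion and proposed a myopic rule, which can be arbitrarily far from optimal. We give an index rule that competes with the optimal adaptive strategy under any Gaussian prior. Its shortfall from perfect information is within a factor $1+\delta$ of optimal, and its spending is larger by a factor that does not depend on the number of states. Apart from a squared logarithm, this factor is polynomial in $1/\delta$, the inverse risk level and the distribution mismatch of the process. Correlated priors add a signal-to-noise ratio. A second strategy approximates the optimal sum of shortfall and spending uniformly in the risk level. Polynomial dependence on the mismatch is unavoidable unless NP = RP, even with two actions and independent rewards.

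*Subject classifications:* Dynamic programming: Markov, finite state. Decision analysis: sequential. Analysis of algorithms.

*Area of review:* Stochastic Models.

## 1. Introduction

The percentile criterion values a policy by the return that it guarantees with probability $1-\epsilon$ over the unknown parameters of a Markov decision process (MDP). Consider an operator who must certify the performance of a control policy, and who can first commission tests of individual operating conditions. A test may uncover a better policy, or it may tighten the guarantee on the current one. There are too many conditions to test them all, and each result changes which test is worth ordering next. Delage and Mannor (2006, Section 6; 2007) formulated this as *cost-effective exploration*. They proposed buying the observation with the highest one-step value of information, and evaluated the rule by simulation. The optimal strategy solves a dynamic program over all beliefs. We ask how close to it one can come in polynomial time.

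Earlier guarantees do not answer this question. One-step rules are known to find the best decision in the limit of many observations (Frazier et al. (2009), Ryzhov and Powell (2012)). Constant-factor approximations exist for independent alternatives and for selection problems with a greedy structure (Guha and Munagala (2007), Singla (2018)). Submodular surrogates (Golovin et al. (2010), Chen et al. (2015)) lose the logarithm of the number of hypotheses, which for a discretized Gaussian prior is proportional to the number of uncertain rewards. Guarantees for greedy Gaussian design (Chamon and Ribeiro (2017), Mussmann (2026)) concern squared error, for which adaptivity is useless. Sampling rules for MDPs have been optimized in asymptotic regimes (Al Marjani and Proutiere (2021), Hu et al. (2026)). We know of no non-asymptotic comparison with the Bayes-optimal strategy that is free of the number of states, even for a risk-neutral decision maker.

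This paper provides such a comparison. We keep the closed-form index of Delage and Mannor, which measures how much an observation tightens the current guarantee. We add one term for each single-state change of policy: the probability that the change is an improvement, times the reduction in its standard deviation. The main step is to show that when this index is low for every single observation, no adaptive sequence of observations is worth much.

Section 2 defines the problem and the mismatch coefficient $\kappa$. Section 3 proves that the index rule matches the optimal shortfall within a factor $1+\delta$. For independent rewards it spends $\tilde O(\kappa^3/(\delta\epsilon)^2)$ times as much as the optimal strategy. Section 4 removes the dependence on $\epsilon$ when shortfall and spending are added. Section 5 shows that a factor $\kappa^{\Omega(1)}$ is necessary.

## 2. Background

### 2.1. The percentile problem

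The MDP has finite state and action sets $S$ and $A$, known transitions $P$, initial distribution $q$ and discount factor $\alpha\in[0,1)$. A policy has occupancy $\rho(s,a)=\sum_t\alpha^t\,\mathbb P(s_t=s,a_t=a)$. The occupancies form a polytope $X$, and each is attained by a stationary randomized policy. Under rewards $r\in\mathbb R^{S\times A}$ the return is $r^\top\rho$. We write $V(r)=\max_{\rho\in X}r^\top\rho$.

A *belief* $\beta=(\mu,\Sigma)$ is a Gaussian law for the reward vector $\tilde r$, possibly degenerate. Fix $\epsilon\in(0,1/2]$ and let $z=\Phi^{-1}(1-\epsilon)\ge0$, where $\Phi$ is the standard normal distribution function. The return guaranteed with probability $1-\epsilon$, and its optimum, are

$$F_\beta(\rho)=\mu^\top\rho-z\|\rho\|_\Sigma,\qquad G(\beta)=\max_{\rho\in X}F_\beta(\rho),\tag{1}$$

where $\|u\|_\Sigma=(u^\top\Sigma u)^{1/2}$. Problem (1) is a second-order cone program (Delage and Mannor (2006), Theorem 1). The choice $\epsilon=1/2$ is risk neutral.

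### 2.2. The exploration problem

The prior is $\beta_0=(\mu_0,\Sigma_0)$. For a price $c_j>0$, one observes the reward of the pair $j\in S\times A$ with independent Gaussian noise of variance $\nu_j^2>0$. A *strategy* buys observations one at a time, adaptively and possibly at random. It then stops and deploys some $\rho\in X$. Its final belief $\beta=(\mu,\Sigma)$ is Gaussian, and $\Sigma$ depends only on how often each pair was observed.

The *spending* $b$ of a strategy is the expected total price that it pays. Its *shortfall* from perfect information is

$$\ell=\mathbb E\,V(\tilde r)-\mathbb E\,F_\beta(\rho)=\mathbb E\,[V(\tilde r)-\tilde r^\top\rho]+z\,\mathbb E\|\rho\|_\Sigma .\tag{2}$$

The expected effective return of Delage and Mannor equals $\mathbb E\,V(\tilde r)-(\ell+b)$. Let $R^*$ be the infimum of $\ell+b$ over all strategies, and let $c=\min_jc_j$. If $R^*<c$, it is optimal to buy nothing.

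One-step rules can undervalue information (see Frazier and Powell (2010)). The next example shows this in our setting.

**EXAMPLE 1.** Take one state, $\alpha=0$ and $z>0$. One action pays $0$ and the other has prior $\mathcal N(0,1)$. The noise variance is $N$ and the price is $N^{-4}$. One observation raises the expectation of $G$ by at most $e^{-z^2N/2}$. For large $N$, the one-step rule and its closed-form lower bound therefore both stop at once, with $\ell+b=1/\sqrt{2\pi}$. Buying $N^3$ observations gives $\ell+b\le(2+z)/N$.

### 2.3. The mismatch coefficient

Let $w(s)=\min_{\rho\in X}\sum_a\rho(s,a)$ be the least occupancy of state $s$. It is at least $q(s)$, and it is found by solving one nominal MDP.

**DEFINITION 1.** For $\kappa\ge1$, an occupancy is *$\kappa$-covered* if $\rho(s,a)\le\kappa\,w(s)/|A|$ for all $(s,a)$. A strategy is $\kappa$-covered if it always deploys such an occupancy. The *mismatch coefficient* $\kappa_0$ is the least $\kappa$ for which all of $X$ is $\kappa$-covered.

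This is a variant of the coefficient of Kakade and Langford (2002). If transitions do not depend on actions, then $\kappa_0=|A|$. If $P(s'|s,a)\le Cq(s')$ throughout, then $\kappa_0\le C|A|/(1-\alpha)$. Our upper bounds hold for every MDP against its $\kappa$-covered strategies. When $\kappa\ge\kappa_0$, they hold against all strategies.

### 2.4. Notation

Let $\bar\sigma^2=\max_j(\Sigma_0)_{jj}$ and $\bar\varsigma=1+\max_j(\Sigma_0)_{jj}/\nu_j^2$. Put $\varsigma=1$ if $\Sigma_0$ is diagonal, and $\varsigma=\bar\varsigma$ otherwise. One observation of $j$ turns $\Sigma$ into

$$\Sigma^j=\Sigma-\frac{\Sigma_{\cdot j}\Sigma_{j\cdot}}{\nu_j^2+\Sigma_{jj}} .$$

The shortfall of stopping at $\beta$ is $L(\beta)=\mathbb E_\beta V(\tilde r)-G(\beta)$. For a set $Z$, we write $G_Z(\beta)=\max_{\rho\in Z}F_\beta(\rho)$.

Let $g$ be standard normal with density $\varphi$, and let $\psi(t)=\mathbb E(g-t)_+$. Then $-\psi'(t)=\Phi(-t)=\mathbb E[g(g-t)_+]$. For $T\ge3$ and all real $t$,

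$$\Phi(-t)\le T\psi(t)+2e^{-T^2/4}.\tag{3}$$

For $t\le0$ this holds because $\psi(t)>1/3$. For $t>0$, split $\mathbb E[g(g-t)_+]$ at $g=T$ and use

$$\mathbb E[g^2;g>T]\le e^{-T^2/4}\,\mathbb E[g^2e^{g^2/4};g>0]=\sqrt2\,e^{-T^2/4}.$$

## 3. Exploration by an index rule

### 3.1. Single-state changes of policy

Fix a stationary policy $\pi$ with occupancy $\rho_0$. The advantage $Q^\pi_r(s,a)-V^\pi_r(s)$ is linear in $r$, so we may write it as $d_{sa}^\top r$. For $i=(s,a)$, define

$$u_i=\frac{w(s)}{|A|}\,d_{sa},\qquad Z=\Big\{\rho_0+\sum_iy_iu_i:\ 0\le y_i\le1\Big\}.$$

Within $Z$, the changes of policy can be chosen independently of one another. The next lemma shows that $Z$ is feasible and contains a shrunken copy of the covered occupancies.

**LEMMA 1.** *We have $Z\subseteq X$. If $\rho\in X$ is $\kappa$-covered, then $\rho_0+(\rho-\rho_0)/\kappa\in Z$. For $\Sigma\preceq\Sigma_0$, we have $\sum_i\|u_i\|_\Sigma\le2\bar\sigma/(1-\alpha)^2$.*

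*Proof of Lemma 1.* The performance difference identity (Kakade and Langford (2002)) states that $\rho-\rho_0=\sum_{s,a}\rho(s,a)d_{sa}$ for every $\rho\in X$. This gives the second claim.

For the first claim, fix $r$ and let $\rho^+$ be the occupancy of a policy that maximizes $d_{sa}^\top r$ in each state. These maxima are nonnegative, so

$$\sum_i(u_i^\top r)_+\le\sum_sw(s)\max_ad_{sa}^\top r\le r^\top(\rho^+-\rho_0)\le V(r)-r^\top\rho_0.\tag{4}$$

Hence the support function of $Z$ is at most that of $X$.

Finally, $d_{sa}$ is a difference of two nonnegative vectors of mass $1/(1-\alpha)$. The last claim follows from $\|u\|_\Sigma\le\bar\sigma\|u\|_1$ and $\sum_sw(s)\le1/(1-\alpha)$. □

### 3.2. The index

Under a belief $\beta$, let $p_i=\mathbb P_\beta(u_i^\top\tilde r>0)$. Define the index of observation $j$ and a potential by

$$I_j(\beta)=z\big(\|\rho_0\|_\Sigma-\|\rho_0\|_{\Sigma^j}\big)+\sum_ip_i\big(\|u_i\|_\Sigma-\|u_i\|_{\Sigma^j}\big),\tag{5}$$

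$$\Psi(\beta)=z\|\rho_0\|_\Sigma+\sum_ip_i\|u_i\|_\Sigma .$$

The first term of (5) is the closed-form index of Delage and Mannor. The second resembles the probability-weighted variance criterion of Picheny et al. (2010). Supermartingale potentials of this kind are used by Bect et al. (2019) to prove consistency.

A *phase with threshold $\lambda>0$* has two steps.

1. Solve (1) at the current belief. Fix the optimal $\rho_0$, a stationary policy attaining it, and the vectors $u_i$.
2. While some $j$ has $I_j>\lambda c_j$, buy one such observation and update the belief.

**LEMMA 2.** *A phase started at $\beta$ ends almost surely. Its final belief $\beta^+$ and its expected spending $b$ satisfy, for every $T\ge3$,*

$$\mathbb E\,\Psi(\beta^+)+\lambda b\ \le\ \Psi(\beta)\ \le\ T\,L(\beta)+\frac{4\bar\sigma e^{-T^2/4}}{(1-\alpha)^2}.$$

*Proof of Lemma 2.* Each $p_i$ is a martingale, and $\Sigma^j$ does not depend on the value observed. Buying $j$ therefore lowers $\Psi$ by exactly $I_j$ in expectation. So $\Psi$ plus $\lambda$ times the amount paid is a nonnegative supermartingale. The expected amount paid is thus finite, and the phase ends almost surely. Fatou's lemma gives the first inequality.

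By (4) and the optimality of $\rho_0$,

$$L(\beta)\ge z\|\rho_0\|_\Sigma+\sum_i\mathbb E_\beta(u_i^\top\tilde r)_+.\tag{6}$$

If $u_i^\top\tilde r$ has standard deviation $\sigma>0$ and mean $-t\sigma$, it contributes $\sigma\Phi(-t)$ to $\Psi$ and $\sigma\psi(t)$ to (6). Now apply (3) and the last claim of Lemma 1. □

### 3.3. The value of further exploration

We next bound what any strategy can gain after a phase has ended. The delicate case is a change of policy that is very unlikely to be an improvement. It has little weight in the index, yet an adaptive strategy could concentrate its spending on the rare histories where the change looks promising. The following lemma controls this effect.

**LEMMA 3.** *Suppose that, under $\beta$, the variable $Y=u^\top\tilde r$ has standard deviation $\sigma>0$ and $p=\mathbb P_\beta(Y>0)<\epsilon/2$. Run any strategy from $\beta$. Let $m'$ and $\sigma'$ be the final mean and standard deviation of $Y$, and let $\eta=(1-\mathbb E\sigma'^2/\sigma^2)^{1/2}$. Then*

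$$\mathbb E(m'+z\sigma')_+\le10\,p\,\sigma\eta/\epsilon .$$

The proof is in Appendix A. Set $\Gamma=(10+2z)/\epsilon$.

**LEMMA 4.** *Let $\beta=(\mu,\Sigma)$ be a posterior of $\beta_0$ at which $I_j(\beta)\le\lambda c_j$ for all $j$. Any strategy started at $\beta$, with spending $b'$ and final belief $\beta'=(\mu',\Sigma')$, satisfies*

$$\mathbb E\,G_Z(\beta')\le G_Z(\beta)+\Gamma\sqrt{2\varsigma\lambda b'\,\Psi(\beta)}.$$

*Proof of Lemma 4.* Adjoin an index $0$ with $u_0=\rho_0$ and $p_0=z$. Sums over $i\ge0$ include it. Let $(m_i,\sigma_i)$ and $(m_i',\sigma_i')$ be the mean and standard deviation of $u_i^\top\tilde r$ under $\beta$ and $\beta'$. By the law of total variance, we can define $\eta_i\in[0,1]$ by

$$\sigma_i^2\eta_i^2=\mathbb E\|u_i\|^2_{\Sigma-\Sigma'}=\mathbb E(m_i'-m_i)^2,$$

with $\eta_i=0$ if $\sigma_i=0$.

We first bound the variance that the strategy removes. If it observes each pair $j$ a total of $n_j$ times, then

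$$\Sigma-\Sigma'\preceq\varsigma\sum_jn_j(\Sigma-\Sigma^j).\tag{7}$$

For diagonal $\Sigma$, this holds because $\Sigma_{jj}-\Sigma'_{jj}=n_j\Sigma_{jj}^2/(\nu_j^2+n_j\Sigma_{jj})$ and $n_j$ is an integer. In general, let $H$ be the observation matrix and $W$ the noise covariance. Then

$$\Sigma-\Sigma'=\Sigma H^\top(H\Sigma H^\top+W)^{-1}H\Sigma\ \preceq\ \sum_j n_j\Sigma_{\cdot j}\Sigma_{j\cdot}/\nu_j^2,$$

and $\nu_j^2+\Sigma_{jj}\le\bar\varsigma\nu_j^2$. Since $\|u_i\|^2_{\Sigma-\Sigma^j}\le2\sigma_i(\sigma_i-\|u_i\|_{\Sigma^j})$, inequality (7) gives

$$\sum_{i\ge0}p_i\sigma_i\eta_i^2\le2\varsigma\sum_j\mathbb E[n_j]\,I_j(\beta)\le2\varsigma\lambda b'.\tag{8}$$

We now bound the gain. Call $i\ne0$ *likely* if $p_i\ge\epsilon/2$, and *unlikely* otherwise. Take any $\rho=\rho_0+\sum_iy_iu_i\in Z$, and let $\hat\rho\in Z$ keep only its likely terms. By the triangle inequality,

$$F_{\beta'}(\rho)\le F_{\beta'}(\hat\rho)+\sum_{i\text{ unlikely}}(m_i'+z\sigma_i')_+ .$$

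Since $\|\hat\rho\|_\Sigma\le\|\hat\rho\|_{\Sigma'}+\|\hat\rho\|_{\Sigma-\Sigma'}$, we also have

$$F_{\beta'}(\hat\rho)\le G_Z(\beta)+(m_0'-m_0)+z\|u_0\|_{\Sigma-\Sigma'}+\sum_{i\text{ likely}}\big(|m_i'-m_i|+z\|u_i\|_{\Sigma-\Sigma'}\big).$$

The combined bound does not depend on $\rho$, so it bounds $G_Z(\beta')$. Take expectations.

- The terms with $i=0$ contribute at most $p_0\sigma_0\eta_0$.
- A likely $i$ contributes at most $(1+z)\sigma_i\eta_i\le2(1+z)p_i\sigma_i\eta_i/\epsilon$.
- An unlikely $i$ contributes at most $10p_i\sigma_i\eta_i/\epsilon$, by Lemma 3. If $\sigma_i=0$, it has $m_i'=m_i\le0$ and contributes nothing.

The gain is therefore at most $\Gamma\sum_{i\ge0}p_i\sigma_i\eta_i$. The Cauchy–Schwarz inequality and (8) complete the proof. □

### 3.4. Comparison with the optimal strategy

The *index strategy* has parameters $\kappa\ge1$, $\delta\in(0,1/2]$ and $\theta>0$. The last of these is the rate at which spending is traded for shortfall. Define

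$$D=\frac{(z+2\kappa)\bar\sigma}{(1-\alpha)^2},\qquad\Lambda=\ln\Big(e^3+\frac D{\theta c}\Big),\qquad N=\lceil2\kappa\Lambda\rceil,$$

$$\theta_k=\theta\Big(1-\frac1{2\kappa}\Big)^{k-N},\qquad\lambda_k=\frac{\delta\,\theta_k}{2\kappa^2\Gamma^2\varsigma\sqrt\Lambda}.$$

The strategy runs $N$ phases with thresholds $\lambda_0,\dots,\lambda_{N-1}$, and then deploys a solution of (1).

**THEOREM 1.** *Consider any MDP, Gaussian prior, prices and noise variances. Let $\ell^*$ and $b^*$ be the shortfall and spending of any $\kappa$-covered adaptive strategy, and let $B=\max\{b^*,c\}$. The index strategy satisfies*

$$\ell\le(1+\delta)\,\ell^*+6\theta B,\qquad b\le K\Big(\frac{\ell^*}\theta+B\Big),\qquad\text{where }K=\frac{72\,\kappa^3\,\Gamma^2\varsigma\,\Lambda^2}\delta .$$

The proof shows that each phase closes about a $1/\kappa$ fraction of the gap to the competitor. This pattern comes from conservative policy iteration (Kakade and Langford (2002)) and from conditional gradient methods with local oracles (Garber and Hazan (2016)). Here the step is taken in information as well as in policy.

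*Proof of Theorem 1.* We may assume that $b^*$ is finite. Let $\beta_k$ be the belief after $k$ phases, $\rho_k$ its solution of (1), and $\ell_k=\mathbb E\,L(\beta_k)$. Put $x_k=\ell_k+\theta c$ and $T=2\sqrt\Lambda$. Since $De^{-\Lambda}\le\theta c$, Lemma 2 shows that phase $k$ spends at most $Tx_k/\lambda_k$ and ends with expected potential at most $Tx_k$.

For the analysis only, run the competitor after phase $k$. It faces the same $\tilde r$ with fresh noise, and it ignores our data. Let $\rho^*$ be its output, and let $\beta'$ be the belief given both sets of data. Given our history, this is a strategy started at $\beta_{k+1}$, and its conditional spending has mean $b^*$.

Write $\bar V=\mathbb E\,V(\tilde r)$. Additional data preserve the expected posterior mean return of an occupancy already chosen, and can only reduce its variance. Hence

$$\mathbb E\,F_{\beta'}(\rho^*)\ge\bar V-\ell^*,\qquad\mathbb E\,F_{\beta'}(\rho_k)\ge\bar V-\ell_k .$$

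By Lemma 1, the set $Z$ of phase $k$ contains $\rho_k+(\rho^*-\rho_k)/\kappa$. As $F_{\beta'}$ is concave,

$$\mathbb E\,G_Z(\beta')\ge\bar V-(1-1/\kappa)\ell_k-\ell^*/\kappa .$$

On the other hand, Lemma 4, the inclusion $Z\subseteq X$ and the Cauchy–Schwarz inequality give

$$\mathbb E\,G_Z(\beta')\le\bar V-\ell_{k+1}+\Gamma\sqrt{2\varsigma\lambda_kb^*Tx_k}.$$

The last term equals $\kappa^{-1}\sqrt{2\delta x_k\theta_kb^*}$, which is at most $\kappa^{-1}(\delta x_k/2+\theta_kb^*)$. Combining the two bounds,

$$x_{k+1}\le\Big(1-\frac{1-\delta/2}\kappa\Big)x_k+\frac{\ell^*+\theta c+\theta_kB}\kappa .\tag{9}$$

We claim that for $0\le k\le N$,

$$x_k\le\frac{\ell^*+\theta c}{1-\delta/2}+4\theta_kB.\tag{10}$$

For $k=0$, apply Lemma 1 to a policy that is optimal in every state for the rewards $\mu_0$. Its vectors satisfy $u_i^\top\mu_0\le0$, so

$$\mathbb E[\tilde r^\top\rho^*]-V(\mu_0)\le\kappa\sum_i\mathbb E(u_i^\top\tilde r)_+\le\frac{2\kappa\bar\sigma}{(1-\alpha)^2}.$$

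Also $G(\beta_0)\ge V(\mu_0)-z\bar\sigma/(1-\alpha)$. Thus $\ell_0\le\ell^*+D$, and $D\le\theta ce^\Lambda\le\theta_0B$. The inductive step follows from (9), because $1-\delta/2\ge3/4$ and

$$4\Big(1-\frac3{4\kappa}\Big)\theta_k+\frac{\theta_k}\kappa=4\theta_{k+1}.$$

Inequality (10) implies $x_k\le(1+\delta)\ell^*+6\theta_kB$. Taking $k=N$ bounds the shortfall. Since $\sum_{k<N}1/\theta_k\le2\kappa/\theta$ and $N\le3\kappa\Lambda$, the spending is at most

$$\sum_{k<N}\frac{Tx_k}{\lambda_k}=\frac{4\kappa^2\Gamma^2\varsigma\Lambda}\delta\sum_{k<N}\frac{x_k}{\theta_k}\le\frac{4\kappa^2\Gamma^2\varsigma\Lambda}\delta\Big(\frac{3\kappa\ell^*}\theta+18\kappa\Lambda B\Big).\qquad\square$$

**COROLLARY 1.** *Suppose that some $\kappa$-covered strategy has shortfall at most $\bar\ell>0$ and spending at most $B\ge c$. With $\theta=\delta\bar\ell/B$, the index strategy has shortfall at most $(1+7\delta)\bar\ell$ and spending at most $2KB/\delta$.*

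When $\kappa\ge\kappa_0$, varying $\theta$ therefore approximates the whole optimal tradeoff between shortfall and spending. The choice $\theta=1$ needs no target and gives $\ell+b=O(K)\max\{R^*,c\}$. In Example 1 this ratio is $O(\log^2N)$, against $\Omega(N)$ for the one-step rule.

### 3.5. Complexity of the solution

Each phase solves one second-order cone program and one linear system. It then maintains $\Sigma$ and the vectors $\Sigma u_i$ by rank-one updates. All indices are recomputed in $O(|S|^2|A|^2)$ arithmetic operations per observation, and no simulation is needed. We have treated the cone programs as solved exactly. An additive error $\zeta$ in each adds $\zeta$ to (9), and hence $O(\kappa\zeta)$ to (10).

## 4. Exploration at high confidence levels

The factor $K$ grows roughly like $\epsilon^{-2}$. If we only want to approximate $\ell+b$, this dependence can be removed by separating learning from certification.

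The *two-stage strategy* first runs the risk-neutral index strategy, with $z=0$, $\Gamma=20$, $\delta=1/2$ and $\theta=1$. Let $(\mu,\Sigma)$ be the resulting belief. It then uses the true $z$ to choose a policy and a batch of observations jointly. With $|v|_c=\sum_j|v_j|\nu_j\sqrt{c_j}$, it solves

$$J=\min_{h,\ \rho\in X,\ v}\Big\{V(\mu)-\mu^\top\rho+z\sqrt{\|\rho-v\|_\Sigma^2+|v|_c^2/h}+h\Big\}.\tag{11}$$

The budget $h$ ranges over $0,c,2c,4c,\dots$, up to the first value above $z\bar\sigma/(1-\alpha)$. When $h=0$ we set $v=0$ and omit the term $|v|_c^2/h$. For each $h$, (11) is a second-order cone program. It is a Bayesian form of Elfving's design problem (Elfving (1952), Chaloner (1984)) in which the policy is also a variable.

If $v\ne0$, the strategy sets $n_j=h|v_j|\nu_j/(\sqrt{c_j}\,|v|_c)$. It buys independent Poisson numbers of observations with means $\bar\varsigma n_j$. In all cases it then deploys $\rho$.

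**THEOREM 2.** *Let $\Lambda=\ln\big(e^3+2\kappa\bar\sigma/((1-\alpha)^2c)\big)$. For every $\epsilon\in(0,1/2]$ and every $\kappa$-covered strategy with shortfall $\ell^*$ and spending $b^*$, the two-stage strategy satisfies*

$$\ell+b\le C\,\kappa^3\,\bar\varsigma\,\Lambda^2\max\{\ell^*+b^*,c\},$$

*where $C$ is an absolute constant.*

*Proof of Theorem 2.* Let $R=\max\{\ell^*+b^*,c\}$. By (2), the competitor's risk-neutral shortfall is at most $\ell^*$. Theorem 1 shows that the first stage has risk-neutral shortfall $\ell_1\le8R$ and spending $b_1=O(\kappa^3\bar\varsigma\Lambda^2)R$.

The posterior variance of $\rho^\top\tilde r$ is the least error of an affine estimator. After $N_j$ further observations of each pair $j$, it therefore equals

$$\min_{v'}\Big\{\|\rho-v'\|^2_\Sigma+\sum_j(v_j'\nu_j)^2/N_j\Big\},\tag{12}$$

where $v'_j=0$ if $N_j=0$. For the Poisson counts, take $v_j'=v_jN_j/(\bar\varsigma n_j)$ on the support of $v$. The expectation of (12) is then at most

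$$\|\rho-v\|_\Sigma^2+\sum_{j:\,v_j\neq0}\frac{v_j^2(\Sigma_{jj}+\nu_j^2)}{\bar\varsigma n_j}\le\|\rho-v\|^2_\Sigma+\frac{|v|_c^2}h .$$

The batch costs at most $\bar\varsigma h$ in expectation. By Jensen's inequality, $\ell+b\le\ell_1+b_1+\bar\varsigma\,\mathbb EJ$.

To bound $J$, run the competitor with fresh noise. Let $\rho^*$, $\Sigma^*$ and $h^*$ be its output, its own final covariance and the amount it pays. For its counts, the Cauchy–Schwarz inequality bounds the sum in (12) below by $|v'|_c^2/h^*$. Moreover, (12) at $\rho^*$ is at most $\|\rho^*\|^2_{\Sigma^*}$. Rounding $h^*$ up to an allowed budget gives

$$J\le V(\mu)-\mu^\top\rho^*+z\|\rho^*\|_{\Sigma^*}+2h^*.\tag{13}$$

If $h^*$ exceeds every allowed budget, (13) still holds, because $J\le z\bar\sigma/(1-\alpha)$. The last two terms of (13) have expectation at most $\ell^*+2b^*$.

It remains to bound $V(\mu)-\mu^\top\rho^*$. Apply Lemma 1 to a policy that is optimal in every state for $\mu$. Then $\rho^*-\rho_0=\sum_iy_iu_i$ with $0\le y_i\le\kappa$, and $m_i=u_i^\top\mu\le0$. Put $Y_i=u_i^\top\tilde r$, $T=2\sqrt\Lambda$ and $\tau=1/(4T^2)$. Then

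$$\tau\big(V(\mu)-\mu^\top\rho^*\big)=\sum_iy_i(Y_i-\tau m_i)+\tilde r^\top(\rho_0-\rho^*)\le\kappa\sum_i(Y_i-\tau m_i)_++V(\tilde r)-\tilde r^\top\rho^*.$$

We claim that $\psi(t')\le2\psi(t)+e^{-\Lambda}$ whenever $t\ge0$ and $t'=(1-\tau)t$. If $t>2T$, then $\psi(t')\le e^{-T^2/2}$. Otherwise $t-t'\le1/(2T)$, and convexity of $\psi$ together with (3) gives

$$\psi(t')\le\psi(t)+\frac{\Phi(-t')}{2T}\le\psi(t)+\frac{\psi(t')}2+\frac{e^{-\Lambda}}T .$$

This proves the claim. With (6) at $z=0$ and Lemma 1, it yields $\mathbb E\sum_i(Y_i-\tau m_i)_+\le2\ell_1+c$. Therefore

$$\mathbb E[V(\mu)-\mu^\top\rho^*]\le16\Lambda\big(\kappa(2\ell_1+c)+\ell^*\big)=O(\kappa\Lambda)R.\qquad\square$$

## 5. Computational complexity of exploration

Optimizing the value of information is known to be hard in graphical models (Krause and Guestrin (2009)). In our setting, both inference and the final decision are easy, and the difficulty grows with the mismatch. Call a strategy *efficient* if it computes each decision in time polynomial in the size of the instance and the number of observations so far.

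**THEOREM 3.** *There is a constant $\gamma>0$ with the following property. Fix $\epsilon\in(0,1/2]$ and a sufficiently large $\kappa$. Unless NP = RP, no efficient strategy achieves $\ell+b\le\kappa^\gamma\max\{R^*,c\}$ on all instances with $\kappa_0\le\kappa$. This holds even with two actions, $\alpha=1/2$, independent rewards, and a common price and noise variance.*

Appendix B gives a reduction from Label Cover. Together, Theorems 1 and 3 show that for independent rewards and fixed $\epsilon$, the best ratio attainable efficiently lies between $\kappa_0^\gamma$ and $\tilde O(\kappa_0^3)$.

## 6. Conclusion

A closed-form index rule comes within a factor $1+\delta$ of the Bayes-optimal shortfall, at a multiple of the optimal spending that does not depend on the number of states. The multiple is polynomial in the mismatch coefficient, and no efficient strategy avoids such a dependence unless NP = RP.

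Several questions remain. The exponents in Theorems 1 and 3 do not match. The constants are large, and we have not tested the rule numerically. The mismatch can be of order $|S|$ or more in models with a reset state, such as machine replacement, so a useful guarantee there would have to exploit additional structure. Finally, the proofs use the linearity of the return in the rewards, and they do not cover the purchase of transition samples.

## Appendix A: Proof of Lemma 3

Write $Y=\sigma(g-t)$ with $g$ standard normal, so that $p=\Phi(-t)$ and $t>0$. The final law of $g$ is $\mathcal N(\xi,1-v)$, where $\xi$ and $v\in[0,1)$ depend on the data. We have $\mathbb E\xi^2=\mathbb Ev=\eta^2$.

Let $M_x$ be the final density of $g$ at $x$, divided by $\varphi(x)$. For any event $\mathcal E$ determined by the data and any function $f\ge0$,

$$\mathbb E[f(g);\mathcal E]=\int f(x)\varphi(x)\,\mathbb E[M_x;\mathcal E]\,dx.\tag{14}$$

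In particular, $\mathbb EM_x=1$ for almost every $x$. When $v\le1/2$,

$$1-M_x\le-\ln M_x=\tfrac12\ln(1-v)+\frac{vx^2-2x\xi+\xi^2}{2(1-v)}\le vx^2+2|x\xi|+\xi^2 .$$

When $v>1/2$, we have $1-M_x\le2v$. Hence

$$\mathbb E(1-M_x)_+\le\min\{1,\,(x^2+3)\eta^2+2|x|\eta\}\le(2+3|x|)\eta,$$

where we used $\min\{1,a+b\}\le\sqrt a+b$. Since $\mathbb E(M_x-1)_+=\mathbb E(1-M_x)_+$, for almost every $x$ we obtain

$$\mathbb E[M_x;\mathcal E]\le\mathbb P(\mathcal E)+(2+3|x|)\eta.\tag{15}$$

Take $\mathcal E=\{m'+z\sigma'\ge0\}$. Given the data, $Y$ exceeds $m'+z\sigma'$ with probability $\epsilon$. On $\mathcal E$, the final probability that $Y>0$ is therefore at least $\epsilon>2p$. By (14) and (15),

$$2p\,\mathbb P(\mathcal E)\le\mathbb P(g>t,\ \mathcal E)\le p\,\mathbb P(\mathcal E)+(2p+3\varphi(t))\eta .$$

Thus $\mathbb P(\mathcal E)\le(2+3\varphi(t)/p)\eta$. In the same way, using $\mathbb E[g(g-t)_+]=p$,

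$$\epsilon\,\mathbb E(m'+z\sigma')_+\le\mathbb E[Y_+;\mathcal E]\le\sigma\big[\psi(t)\,\mathbb P(\mathcal E)+(2\psi(t)+3p)\eta\big].$$

The function $\psi$ is log-concave, being the tail integral of a log-concave function. This gives $\psi(t)\varphi(t)\le p^2$ and $\psi(t)/p\le2\psi(0)<1$. The right side is therefore at most $\sigma(4\psi(t)+6p)\eta\le10p\sigma\eta$. □

## Appendix B: Proof of Theorem 3

**Label Cover Problem.** The input is a regular bipartite graph with $n$ vertices on each side, and a map $f_{xy}:[L]\to[L]$ for each edge $(x,y)$. A labeling $l$ satisfies the edge if $f_{xy}(l(x))=l(y)$.

There is $\gamma_0\in(0,1]$ such that, for every large $L=2^k$, it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $L^{-\gamma_0}$ of the edges (Arora et al. (1998), Raz (1998); see Feige (1998) for regularity). Equal sides and alphabets are obtained by duplicating vertices and labels. Our decoding in Step 5 is the usual one for the minimization form of this problem (Kortsarz (2001)).

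Put $M=L^{\gamma_0/2}/14$, $h=2^{-(k+1)}$ and $\omega=h/L$.

**STEP 1 (The MDP).** For each vertex $x$ and label $l$, create a *group* $(x,l)$ of $N$ *item* states. For each edge $(x,y)$, create a complete binary tree of depth $k$, in which the two actions move to the two children. From leaf $l$, either action moves to a uniformly random item of the groups $(x,l)$ and $(y,f_{xy}(l))$. Items lead to an absorbing state. Unreachable groups are deleted.

The second action at each item has an independent $\mathcal N(0,1)$ reward. All other rewards are known to be zero. The noise variance is $L^{-2}$ and the price is $c=h/(MnN)$.

Let $q_t$ be the state distribution at time $t$ when the uniformly random policy starts at a uniformly random root. The initial distribution is

$$q=(1-\omega)q_0+\frac\omega{k+2}\sum_{t=0}^{k+1}q_t .$$

Under any policy, a state $s$ at depth $t\le k+1$ has occupancy between $\omega q_t(s)/(k+2)$ and $Lq_t(s)$. The occupancy of the absorbing state varies by a factor of at most $2L$. Hence $\kappa_0\le4L^3(k+2)\le L^4$ for large $L$.

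**STEP 2 (Perfect information).** In each group, the averages of $\tilde r_+$ and $\tilde r_+^2$ over the uncertain rewards have means $\psi(0)$ and $1/2$. Let $\Delta$ be the largest deviation of any such average from its mean. Then $\mathbb E\Delta\le4nL/\sqrt N$. Choose $N$, polynomial in $n$, so that $\mathbb E\Delta\le1/L$ and $z/\sqrt N\le h/L$.

Every policy spreads its occupancy uniformly over the items of each group, and its total item occupancy lies in $[h,h+\omega]$. Therefore $\mathbb E\,V(\tilde r)=h(\psi(0)+O(1/L))$. Moreover, $z\|\rho\|_\Sigma\le z/\sqrt N\le h/L$ for every policy and posterior.

**STEP 3 (Satisfiable instances).** Observe once each item of the $2n$ groups selected by a satisfying labeling. This costs $2h/M$. In each tree, move toward the selected leaf. At each item, take the uncertain action exactly when its posterior mean is positive. The expected return is at least $(1-\omega)h\psi(0)/\sqrt{1+L^{-2}}$. Hence $\max\{R^*,c\}\le3h/M$ for large $L$.

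**STEP 4 (Arbitrary strategies).** At the end of a run, call a group *heavy* if the uncertain rewards of at least $N/50$ of its items have been observed. Call an edge $(x,y)$ *served* if $(x,l)$ and $(y,f_{xy}(l))$ are both heavy for some $l$. Call the run *good* if it makes fewer than $MnN/50$ observations and serves at least half of the edges.

Change the deployed policy so that it takes the zero-reward action at unobserved items. This does not change its posterior mean return. The expected true return of the changed policy therefore bounds the strategy's expected percentile from above.

Under the changed policy, each group yields on average at most $\psi(0)+\Delta$. A group that is not heavy yields at most $\sqrt{(1/2+\Delta)/50}\le0.1+\Delta$, by the Cauchy–Schwarz inequality. An edge that is not served thus yields at most $\psi(0)-0.14+\Delta$ before discounting. A run that is not good either pays at least $h/50$ or leaves half of the edges unserved. It follows that

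$$\ell+b\ge h\Big(\frac{\mathbb P(\text{not good})}{50}-O(1/L)\Big).\tag{16}$$

**STEP 5 (Decoding).** A good run has fewer than $Mn$ heavy groups. Fewer than $n/8$ vertices then have more than $8M$ heavy labels, and these vertices touch at most $1/8$ of the edges. Give each vertex a uniformly random heavy label, if it has one. The expected fraction of satisfied edges is at least $\frac38(8M)^{-2}>L^{-\gamma_0}$. So a good run is impossible when no labeling satisfies more than a fraction $L^{-\gamma_0}$ of the edges.

**STEP 6 (Conclusion).** Suppose that an efficient strategy achieves the ratio $M/600$. On a satisfiable instance it has $\ell+b\le h/200$. By (16), its run is good with probability at least $2/3$ when $L$ is large.

Simulate the strategy for at most $MnN/50$ observations, sampling the Gaussians to polynomial precision, and accept if the run is good. This solves the Label Cover gap problem in randomized polynomial time with one-sided error.

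Given a large $\kappa$, take the largest $L=2^k$ with $L^4\le\kappa$. Then $M/600\ge\kappa^{\gamma_0/10}$, so the theorem holds with $\gamma=\gamma_0/10$. □
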